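\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A\arabic{lemma}}
\setlist[enumerate]{label=(\roman*),itemsep=1pt,topsep=3pt}
\def\pr{\mathrm{pr}}
\def\Var{\mathrm{Var}}
\def\op{o_{\pr}}
\def\Op{O_{\pr}}
\def\F{\mathrm{F}}
\def\R{\mathbb{R}}
\def\PN{\mathcal{P}_N}
\def\eps{\varepsilon}

\begin{document}

\title{\bf Randomization-based Z-estimation with many parameters:\\
asymptotic Normality and an unremovable bias}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Qu, Du and Li (2024) proved that a Z-estimator of fixed dimension is asymptotically Normal in a completely randomized experiment, with a sandwich covariance that can be estimated conservatively. In this paper, the dimension $p$ may grow with the number of units $N$ at any rate $p=o(N)$. For smooth working models built on linear predictors, we first show that Normality, the sandwich formula and its conservative estimation persist over this whole range, apart from a deterministic bias of order $p/N$. We give the leading term of the bias and construct valid confidence intervals. We then show that part of the bias cannot be removed by any method, because it involves both potential outcomes of the same unit. When $p\gg N^{1/2}$, an optimal transport problem gives the length of the shortest valid interval, including the constant. For the treatment coefficient in logistic regression, and for a standard working model of individual treatment effects, the minimax rate is $N^{-1/2}+p/N$. For these estimands, $p\asymp N^{1/2}$ is therefore a barrier for every estimator, whereas bias correction is known to cross it under superpopulation sampling.
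\end{abstract}

\section{Introduction}

Neyman (1923) and Fisher (1935) showed that the random assignment of treatments can by itself support statistical inference. In the resulting finite population framework, outcomes and covariates are constants, and the estimand describes the units in the experiment. The superpopulation framework instead treats the units as a random sample, and its estimand describes their distribution. Qu, Du and Li (2024) developed Z-estimation in the first framework; see also Xu (2021) and Han (2024). They proved that, with a fixed number $p$ of parameters, the root of the empirical estimating equation is asymptotically Normal around the root $\theta_N$ of its finite population analogue. The unknown association between the two potential outcomes affects only the variance, and a conservative variance estimator accounts for it.

Experiments often record many covariates, so that $p$ is not small relative to the number of units $N$. Under superpopulation sampling, plug-in estimators acquire a non-negligible bias once $p$ reaches $N^{1/2}$ (Portnoy 1988). Lin et al.\ (2024) expanded general Z-estimators to second order, and showed that the jackknife restores root-$N$ inference for $p$ up to $N^{2/3}$, apart from logarithms. For the average treatment effect, Lei and Ding (2021) and Lu, Yang and Wang (2023) debiased linear adjustment with many covariates under randomization, and Zhao et al.\ (2026) debiased adjustment by generalized linear models under superpopulation sampling with $p=o(N^{2/3})$. The estimands in these papers are either superpopulation parameters or linear in the potential outcomes. In general $\theta_N$ is neither, and we will see that this changes what can be learned.

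We first extend the central limit theorem and the variance estimation of Qu, Du and Li (2024) from fixed $p$ to $p=o(N)$. We need no logarithmic factor, sparsity or correct model specification. The limit law keeps its sandwich form, but its center moves. The leading term of the shift is the finite population counterpart of the second-order bias in Lin et al.\ (2024). We control the fluctuation around the center by a Poincar\'e inequality for the CRE, i.e., the completely randomized experiment. Related inequalities were used for regression M-estimators with independent errors by Lei, Bickel and El Karoui (2018).

We then split the bias into a part that can be estimated within each arm and a part that pairs the two potential outcomes of a unit. Using Le Cam's method of two priors, we prove that the second part limits every estimator and every confidence interval. We also construct an interval that attains this limit. The construction adapts the dual bounds of Ji, Lei and Spector (2023), and is in the spirit of the sharp variance bounds of Aronow, Green and Lee (2014). Those papers bound quantities defined through the joint distribution of the potential outcomes. Our estimand is defined through the two marginal distributions of outcome and covariates, and yet the joint distribution governs the first-order error.

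We further apply the theory to two working models considered by Qu, Du and Li (2024). For both, we find the minimax rate, and show that the Normal approximation without a shift holds exactly when $p=o(N^{1/2})$.

\section{Notation and Framework}

\subsection{Potential outcomes and complete randomization}

Unit $i=1,\ldots,N$ has fixed covariates $X_i$ and fixed potential outcomes $Y_i(1)$ and $Y_i(0)$. Under the CRE, $Z=(Z_1,\ldots,Z_N)$ is uniform over the binary vectors with $n_1$ ones and $n_0=N-n_1$ zeros. We observe $Z$, the covariates and $Y_i=Y_i(Z_i)$. Put $r_z=n_z/N$.

We follow the notation of Qu, Du and Li (2024). Thus $E_N$ and $\Var_N$ are the average and the variance over all units, the latter with divisor $N-1$, and $E_N^z$ and $\Var_N^z$ are their versions within arm $z$. We write $A_N\,\dot\sim\,B_N$ when the L\'evy--Prokhorov distance between the two laws tends to zero. The Euclidean and operator norms are denoted by $\|\cdot\|$, the Frobenius norm by $\|\cdot\|_\F$, and derivatives by dots.

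\subsection{Estimating equations with linear predictors}

Let $\psi_{zi}(\theta)=\psi_z(Y_i(z),X_i;\theta)\in\R^p$ be an estimating function for $\theta\in\R^p$, and define
\[
\hat\Psi_N(\theta)=E_N\{\psi_{Z_ii}(\theta)\},\qquad
\Psi_N(\theta)=r_1E_N\{\psi_{1i}(\theta)\}+r_0E_N\{\psi_{0i}(\theta)\}.
\]
The estimand is $v^\top\theta_N$, where $\theta_N$ is a root of $\Psi_N$ and $v$ is a deterministic vector of bounded norm. We consider functions of the form
\begin{equation}\label{eq:index}
\psi_{zi}(\theta)=W_{zi}\,\phi_{zi}(W_{zi}^\top\theta),\qquad W_{zi}\in\R^{p\times k},\quad \phi_{zi}:\R^k\to\R^k,
\end{equation}
where $k$ is fixed and $(W_{zi},\phi_{zi})$ is determined by $(z,Y_i(z),X_i)$. This form covers generalized linear models, multinomial models and robust regression. For fixed $p$ it is no restriction, since $W_{zi}$ may be a multiple of the identity. We measure leverage by
\[
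\kappa_N=N^{-1}\max_{z,i}\|W_{zi}\|^2,\qquad\text{and put}\qquad \rho_N=N^{-1/2}+\kappa_N .
\]
Regressors with bounded entries have $\kappa_N=O(p/N)$.

\section{Z-estimation with Many Parameters under Randomization}\label{sec:main}

\subsection{Regularity conditions}

All quantities other than $k$ may change with $N$, and each condition is imposed for $z=0,1$. First, we impose operator norm versions of the boundedness conditions of Qu, Du and Li (2024). Let $H=\dot\Psi_N(\theta_N)$.

\begin{condition}[Boundedness]\label{c:bound}
The quantities $r_1$, $r_0$ and $\sigma_{\min}(H)$ are bounded away from zero, $\|E_N\{\psi_{zi}(\theta_N)\psi_{zi}(\theta_N)^\top\}\|=O(1)$, and $\max_i\|\psi_{zi}(\theta_N)\|^2=o(N)$.
\end{condition}

Second, we require linear combinations of the regressors to be uniformly square integrable. Let
$U_N(t)=\max_z\sup_{\|u\|\le1}E_N\{\|W_{zi}^\top u\|^2\,1(\|W_{zi}^\top u\|>t)\}$.

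\begin{condition}[Regressors]\label{c:design}
$\lim_{t\to\infty}\limsup_{N\to\infty}U_N(t)=0$.
\end{condition}

Condition \ref{c:design} implies $\kappa_N\to0$. It holds almost surely for regressors drawn independently from a sub-Gaussian distribution, for any $p=o(N)$; see \S\ref{sec:add}. Third, we require smoothness.

\begin{condition}[Smoothness]\label{c:smooth}
Each $\phi_{zi}$ is three times continuously differentiable. Its first three derivatives and its increments $\phi_{zi}(t)-\phi_{zi}(t')$ are bounded uniformly in $t,t',i$ and $N$.
\end{condition}

Logistic regression satisfies Condition \ref{c:smooth}. Unbounded mean functions are treated in Remark \ref{rmk:local}.

\subsection{Large-sample distribution of the Z-estimator}

Let $T$ be the Hessian matrix of $\theta\mapsto v^\top H^{-1}\Psi_N(\theta)$ at $\theta_N$. From the triple $(\theta_N,H,T)$, form
\begin{equation}\label{eq:sg}
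s_{zi}=H^{-1}\psi_{zi}(\theta_N),\qquad g_{zi}=\dot\psi_{zi}(\theta_N)^\top H^{-\top}v-Ts_{zi}/2 .
\end{equation}
The linear term and the sandwich variance of Qu, Du and Li (2024) are
\[
L_N=-E_N\{(Z_i-r_1)v^\top(s_{1i}-s_{0i})\},\qquad V_N=r_1r_0\Var_N\{v^\top(s_{1i}-s_{0i})\}.
\]
We introduce a within-arm and a cross-arm bias term:
\[
b_N=\frac{r_1r_0}{N}E_N(g_{1i}^\top s_{1i}+g_{0i}^\top s_{0i}),\qquad
c_N=\frac{r_1r_0}{N}E_N(g_{1i}^\top s_{0i}+g_{0i}^\top s_{1i}).
\]

\begin{theorem}\label{thm:clt}
Assume Conditions \ref{c:bound}--\ref{c:smooth}. There is $\delta_0>0$ such that, with probability tending to one, $\hat\Psi_N$ has exactly one root $\hat\theta_N$ within distance $\delta_0$ of $\theta_N$. Moreover, $|b_N|+|c_N|=O(\kappa_N)$, and there is a deterministic sequence
$\beta_N=b_N-c_N+o(\rho_N)$ such that
\[
\sqrt N\{v^\top(\hat\theta_N-\theta_N)-\beta_N\}=\sqrt N L_N+\op(1)\ \dot\sim\ \mathcal N(0,V_N).
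\]
If $p$ is bounded or $\kappa_N=o(N^{-1/2})$, then $\beta_N=o(N^{-1/2})$.
\end{theorem}

The joint version for finitely many vectors $v$ follows by the Cram\'er--Wold device. If the $\psi_{zi}$ are gradients of convex losses, then the roots form a convex set, so $\hat\theta_N$ is the only root.

When $\kappa_N\asymp p/N$, Theorem \ref{thm:clt} describes three regimes. For $p=o(N^{1/2})$, the fixed-dimensional conclusion holds unchanged. For $p\asymp N^{1/2}$, the center moves by $b_N-c_N$. For $N^{1/2}\ll p\ll N$, the estimator still has Normal fluctuations of order $N^{-1/2}$, but its error is $b_N-c_N+\op(p/N)$.

\subsection{Variance estimation, bias estimation and confidence intervals}

Let $\hat H=\dot{\hat\Psi}_N(\hat\theta_N)$, and let $\hat T$ be the Hessian matrix of $\theta\mapsto v^\top\hat H^{-1}\hat\Psi_N(\theta)$ at $\hat\theta_N$. Form $\hat s_{zi}$ and $\hat g_{zi}$ from $(\hat\theta_N,\hat H,\hat T)$ as in \eqref{eq:sg}. The following are functions of the observed data:
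\begin{gather*}
\hat V_N=r_0\Var_N^1(v^\top\hat s_{1i})+r_1\Var_N^0(v^\top\hat s_{0i}),\qquad
\hat b_N=\frac{r_1r_0}{N}\sum_{z=0}^1E_N^z(\hat g_{zi}^\top\hat s_{zi}),\\
\hat c_N=\frac{r_1r_0}{N}\sum_{z=0}^1\big\{E_N^z(\|\hat g_{zi}\|^2)\,E_N^{1-z}(\|\hat s_{1-z,i}\|^2)\big\}^{1/2}.
\end{gather*}
Here $\hat V_N$ is the sandwich estimator of Qu, Du and Li (2024).

\begin{theorem}\label{thm:var}
Under Conditions \ref{c:bound}--\ref{c:smooth}, $\hat V_N=\tilde V_N+\op(1)$ for a bounded deterministic sequence $\tilde V_N\ge V_N$. Furthermore, $\hat b_N=b_N+\op(\kappa_N)$, $\hat c_N=\Op(\kappa_N)$ and $|c_N|\le\hat c_N+\op(\kappa_N)$.
\end{theorem}

\begin{corollary}\label{cor:ci}
Assume Conditions \ref{c:bound}--\ref{c:smooth}, and that either $\tilde V_N$ is bounded away from zero or $\sqrt N\kappa_N\to\infty$. Let $\hat c^-$ and $\hat c^+$ be statistics such that
\begin{equation}\label{eq:bracket}
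\hat c^--\op(\kappa_N)\le c_N\le\hat c^++\op(\kappa_N).
\end{equation}
Fix $\eps>0$ and $\alpha\in(0,1)$, and put $\hat w=(\chi^2_{1,1-\alpha}\hat V_N/N)^{1/2}+\eps\kappa_N$. Then
\begin{equation}\label{eq:ci}
\big[\,v^\top\hat\theta_N-\hat b_N+\hat c^--\hat w,\ \ v^\top\hat\theta_N-\hat b_N+\hat c^++\hat w\,\big]
\end{equation}
covers $v^\top\theta_N$ with probability at least $1-\alpha-o(1)$. If $\sqrt N\kappa_N\to\infty$, the coverage tends to one.
\end{corollary}

Any known upper bound on $\kappa_N$ may be used in $\hat w$. The choice $\hat c^\pm=\pm\hat c_N$ is always available and gives length $\Op(\rho_N)$. If the two arms use disjoint blocks of parameters, then $H$ and $T$ are block diagonal and $c_N=0$, so subtracting $\hat b_N$ removes the leading bias. The next section shows what happens when parameters are shared.

\begin{remark}\label{rmk:local}
If $\kappa_N=o(N^{-1/3})$ or $p\kappa_N\to0$, then Condition \ref{c:smooth} is needed only for $t,t'$ within distance one of $W_{zi}^\top\theta_N$. In that case, with probability tending to one, there is a root $\hat\theta_N$ for which all conclusions above, other than uniqueness, hold. For convex losses it is again the only root. This covers least squares, and Poisson regression with bounded fitted means, for $p=o(N^{2/3})$ when $\kappa_N\asymp p/N$. For fixed $p$, Qu, Du and Li (2024) need only one derivative, so our gain lies in diverging $p$.
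\end{remark}

\section{Limits of Randomization-based Inference}\label{sec:limit}

\subsection{Reference distributions and a transport width}

We now fix the covariates and compare finite populations with different potential outcomes. To describe which populations are compared, we use a distribution $P_{zi}$ for each $Y_i(z)$. These distributions are a benchmark for the length of an interval. Coverage is still evaluated under randomization alone.

\begin{condition}[Reference distributions]\label{c:ref}
Both $r_1$ and $r_0$ are bounded away from zero, and:
\begin{enumerate}
\item the $W_{zi}$ do not depend on the outcomes, and satisfy Condition \ref{c:design};
\item the outcomes lie in a compact metric space $\mathcal Y$, and $\phi_{zi}(t)=\phi_{zi}(Y_i(z),t)$, where $\phi_{zi}(y,t)$ and its first three derivatives in $t$ are continuous and uniformly bounded;
\item $\Psi_*(\theta)=\sum_zr_zE_N\{\int\psi_z(y,X_i;\theta)\,dP_{zi}(y)\}$ has a root $\theta_*$, and the smallest singular value of $H_*=\dot\Psi_*(\theta_*)$ is bounded away from zero.
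\end{enumerate}
\end{condition}

For a sufficiently small constant $\delta>0$, let $\PN$ be the class of finite populations with
\[
\|\Psi_N(\theta_*)\|\le\delta,\qquad \|\dot\Psi_N(\theta_*)-H_*\|\le\delta .
\]
On $\PN$ we take $\theta_N$ and $\hat\theta_N$ to be the roots closest to $\theta_*$. By Lemma \ref{l:couple}, the conditions of \S\ref{sec:main} hold along every sequence of populations from $\PN$. Let $\pr_*$ be the law of the observed data when the units are independent and $Y_i(z)\sim P_{zi}$. This law does not depend on how $Y_i(1)$ and $Y_i(0)$ are coupled.

Let $T_*$ be the Hessian matrix of $v^\top H_*^{-1}\Psi_*$ at $\theta_*$. Define $K_i^*(y_1,y_0)$ as the value of $g_{1i}^\top s_{0i}+g_{0i}^\top s_{1i}$ when unit $i$ has potential outcomes $(y_1,y_0)$ and \eqref{eq:sg} is formed from $(\theta_*,H_*,T_*)$. Define $\hat K_i(y_1,y_0)$ in the same way from $(\hat\theta_N,\hat H,\hat T)$. With $Q$ ranging over the couplings of $P_{1i}$ and $P_{0i}$, put
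\[
\Gamma_N=\frac{r_1r_0}{N}E_N\Big(\max_Q\int K_i^*\,dQ-\min_Q\int K_i^*\,dQ\Big).
\]

\subsection{Lower bounds and an interval that attains them}

Kantorovich duality for continuous costs on compact spaces (Santambrogio 2015, Proposition 1.11 and Theorem 1.39) gives continuous functions $u_{1i}$ and $u_{0i}$ with
\begin{gather*}
u_{1i}(y_1)=\max_{y_0}\{K_i^*(y_1,y_0)-u_{0i}(y_0)\},\qquad u_{0i}(y_0)=\max_{y_1}\{K_i^*(y_1,y_0)-u_{1i}(y_1)\},\\
\int u_{1i}\,dP_{1i}+\int u_{0i}\,dP_{0i}=\max_Q\int K_i^*\,dQ .
\end{gather*}
We normalize them by $\min u_{0i}=0$, and define
\begin{equation}\label{eq:dual}
\hat c^+=\frac{r_1r_0}{N}\Big[\sum_{z=0}^1E_N^z\{u_{zi}(Y_i)\}+E_N\max_{y_1,y_0}\{\hat K_i(y_1,y_0)-u_{1i}(y_1)-u_{0i}(y_0)\}\Big].
\end{equation}
The same construction applied to $-K_i^*$ and $-\hat K_i$ defines $-\hat c^-$.

\begin{theorem}\label{thm:sharp}
Assume Condition \ref{c:ref} and $\sqrt N\kappa_N\to\infty$, and fix $\eps>0$.
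\begin{enumerate}
\item Every estimator $\hat\nu$ satisfies
$\liminf_N\sup_{\PN}\pr(|\hat\nu-v^\top\theta_N|\ge\Gamma_N/2-\eps\kappa_N)\ge1/2$.
\item Every interval whose coverage is at least $1-\alpha-o(1)$ uniformly over $\PN$ satisfies
\[
\liminf_{N\to\infty}\pr_*(\text{length}\ge\Gamma_N-\eps\kappa_N)\ge1-2\alpha .
\]
\item The statistics $\hat c^\pm$ from \eqref{eq:dual} satisfy \eqref{eq:bracket} for every sequence of populations with outcomes in $\mathcal Y$ that satisfies Condition \ref{c:bound}, whether or not it lies in $\PN$. The resulting interval \eqref{eq:ci} has coverage tending to one, uniformly over $\PN$, and its length under $\pr_*$ is $\Gamma_N+2\eps\kappa_N+\op(\kappa_N)$.
\end{enumerate}
\end{theorem}

Since $\eps$ is arbitrary, $\Gamma_N$ is the first-order length of the shortest valid interval whenever $\Gamma_N\asymp\kappa_N$ and $\alpha<1/2$. The interval in (iii) is optimal at reference distributions specified in advance, and remains valid if they are wrong. We do not determine the optimal constant when $\kappa_N=O(N^{-1/2})$.

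\section{Average and Individual Treatment Effects}\label{sec:app}

In this section the outcomes are binary. The covariates $X_i\in\R^d$, $d\ge1$, are standardized so that $E_N(X_i)=0$ and $E_N(X_iX_i^\top)=I_d$. They satisfy Condition \ref{c:design} and $\max_i\|X_i\|^2=O(d)$, and are otherwise arbitrary. We take $P_{zi}=\text{Bernoulli}(\pi_z)$ for fixed $\pi_1,\pi_0\in(0,1)$, and put $\underline\pi=\min(\pi_1,\pi_0,1-\pi_1,1-\pi_0)$.

We first consider the model-based analysis of average effects. Let $\mu:\R\to(0,1)$ have $\dot\mu>0$ and three bounded continuous derivatives. With $\theta=(\gamma_1,\gamma_0,\eta^\top)^\top$ and $W_{zi}=(z,1-z,X_i^\top)^\top$, let
\begin{equation}\label{eq:glm}
\psi_{zi}(\theta)=W_{zi}\{\mu(\gamma_z+\eta^\top X_i)-Y_i(z)\},\qquad v^\top\theta=\gamma_1-\gamma_0 .
\end{equation}
For the logistic $\mu$, this is the treatment coefficient studied by Freedman (2008). Suppose that $\pi_z=\mu(\gamma_z^*)$, and put $\lambda_z=\ddot\mu(\gamma_z^*)/\dot\mu(\gamma_z^*)$ and $m=r_1\dot\mu(\gamma_1^*)+r_0\dot\mu(\gamma_0^*)$.

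We then consider the working model for individual effects that Qu, Du and Li (2024) associate with Tian et al.\ (2014). With $W_i=(1,X_i^\top)^\top$, its estimating functions are
\begin{equation}\label{eq:ite}
\psi_{1i}(\theta)=W_i\{\tanh(W_i^\top\theta/2)-Y_i(1)/r_1\},\qquad
\psi_{0i}(\theta)=W_i\{\tanh(W_i^\top\theta/2)+Y_i(0)/r_0\}.
\end{equation}
Here we let $v^\top\theta$ be the intercept, and put $\tau=\pi_1-\pi_0$.

\begin{corollary}\label{cor:app}
For models \eqref{eq:glm} and \eqref{eq:ite}, respectively,
\[
\Gamma_N=\frac{r_1r_0|\lambda_1-\lambda_0|\,\underline\pi}{m^2}\cdot\frac dN,\qquad
\Gamma_N=\frac{4|\tau|\,\underline\pi}{(1-\tau^2)^2}\cdot\frac{d+1}N .
\]
If $\lambda_1\ne\lambda_0$ in the first case, and $\tau\neq0$ in the second, then:
\begin{enumerate}
\item $v^\top(\hat\theta_N-\theta_N)=\Op(N^{-1/2}+p/N)$ uniformly over $\PN$, and there is $c>0$ such that every estimator $\hat\nu$ satisfies
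$\liminf_N\sup_{\PN}\pr\{|\hat\nu-v^\top\theta_N|\ge c(N^{-1/2}+p/N)\}\ge1/4$;
\item $\sqrt Nv^\top(\hat\theta_N-\theta_N)\,\dot\sim\,\mathcal N(0,V_N)$ along every sequence from $\PN$ if and only if $p=o(N^{1/2})$.
\end{enumerate}
\end{corollary}

For logistic regression $\lambda_z=1-2\pi_z$, so Corollary \ref{cor:app} applies whenever $\pi_1\ne\pi_0$. The ratio $\ddot\mu/\dot\mu$ is constant only for affine or exponential $\mu$, the collapsible cases of Gail, Wieand and Piantadosi (1984). These functions are unbounded, so every $\mu$ allowed in \eqref{eq:glm} has $\lambda_1\ne\lambda_0$ for some $(\pi_1,\pi_0)$.

\section*{Supplementary material}

The supplementary material below contains (1) technical lemmas, (2) proofs of the results in \S\ref{sec:main}, (3) proofs of the results in \S\S\ref{sec:limit}--\ref{sec:app}, and (4) details for Remark \ref{rmk:local} and Condition \ref{c:design}.

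\section*{References}
{\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt\parsep1pt}
\item Aronow, P. M., Green, D. P. and Lee, D. K. K. (2014). Sharp bounds on the variance in randomized experiments. \emph{Ann. Statist.} 42, 850--871.
\item Diaconis, P. and Shahshahani, M. (1987). Time to reach stationarity in the Bernoulli--Laplace diffusion model. \emph{SIAM J. Math. Anal.} 18, 208--218.
\item Fisher, R. A. (1935). \emph{The Design of Experiments}. Oliver and Boyd.
\item Freedman, D. A. (2008). Randomization does not justify logistic regression. \emph{Statist. Sci.} 23, 237--249.
\item Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. \emph{Biometrika} 71, 431--444.
\item Han, F. (2024). An introduction to permutation processes. arXiv:2407.09664.
\item Ji, W., Lei, L. and Spector, A. (2023). Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115.
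\item Joag-Dev, K. and Proschan, F. (1983). Negative association of random variables with applications. \emph{Ann. Statist.} 11, 286--295.
\item Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. \emph{Probab. Theory Related Fields} 172, 983--1079.
\item Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments with a diverging number of covariates. \emph{Biometrika} 108, 815--828.
\item Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{J. Amer. Statist. Assoc.} 112, 1759--1769.
\item Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.
\item Lu, X., Yang, F. and Wang, Y. (2023). Debiased regression adjustment in completely randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.
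\item Neyman, J. (1923). On the application of probability theory to agricultural experiments. Translated in \emph{Statist. Sci.} 5 (1990), 465--472.
\item Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. \emph{Ann. Statist.} 16, 356--366.
\item Qu, T., Du, J. and Li, X. (2024). Randomization-based Z-estimation for evaluating average and individual treatment effects. arXiv:2411.11737.
\item Santambrogio, F. (2015). \emph{Optimal Transport for Applied Mathematicians}. Birkh\"auser.
\item Tian, L., Alizadeh, A. A., Gentles, A. J. and Tibshirani, R. (2014). A simple method for estimating interactions between a treatment and a large number of covariates. \emph{J. Amer. Statist. Assoc.} 109, 1517--1532.
\item Xu, R. (2021). Potential outcomes and finite-population inference for M-estimators. \emph{Econom. J.} 24, 162--176.
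\item Zhao, S., Wang, X., Ren, Y., Zhao, H., Lu, H. and Liu, L. (2026). Adjusting for many covariates in randomized clinical trials with GLMs: bias reduction by jackknife and practical guidance. arXiv:2609.13736.
\end{list}}

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{A\arabic{section}}
\renewcommand{\theequation}{A\arabic{equation}}
\begin{center}\bf\LARGE Supplementary Material\end{center}

Throughout, $\kappa=\kappa_N$, $q=N\kappa$, $\xi_i=Z_i-r_1$, and $e_i$ is the $i$th coordinate vector of $\R^N$. We write $x\lesssim y$ if $x\le Cy$ for all large $N$, with $C$ depending only on the bounds in the conditions. In statements that hold for each arm, we drop the index $z$ from $W_{zi}$. Define
\[
\omega_N(\delta)=\max_z\sup_{\|u\|\le1,\,\|x\|\le\delta}E_N\{\|W_{zi}^\top u\|^2(1\wedge\|W_{zi}^\top x\|)\}.
\]

\section{Technical lemmas}

\subsection{Lemmas}

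The following lemmas hold under Conditions \ref{c:bound}--\ref{c:smooth}, and also under Condition \ref{c:ref}.

\begin{lemma}\label{l:design}
\begin{enumerate}
\item $\|E_N(W_iW_i^\top)\|\lesssim1$, $p\lesssim q=o(N)$, and $\lim_{\delta\to0}\limsup_N\omega_N(\delta)=0$.
\item For any $x_i\in\R^k$ and $D_i\in\R^{k\times k}$,
\[
\|E_N(W_ix_i)\|^2\lesssim E_N\|x_i\|^2,\qquad \|E_N(W_iD_iW_i^\top)\|_\F^2\lesssim qE_N\|D_i\|^2 .
\]
\item Let the $D_i$ be random, with $\|D_i\|\le C$ and $E\exp(\sum_ix_i^\top D_iy_i)\le\exp(C\sum_i\|x_i\|^2\|y_i\|^2)$ for all fixed $x_i,y_i\in\R^k$. For each $\eps>0$ there is $c>0$ such that $\pr\{\|E_N(W_iD_iW_i^\top)\|>\eps\}\le e^{-cN}$ for large $N$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:root}
Let $F(\theta)=E_N\{w_i\psi_{1i}(\theta)+(1-w_i)\psi_{0i}(\theta)\}$ for some $w\in[0,1]^N$.
\begin{enumerate}
\item For all $u,\theta,\theta'$, we have $\|\dot F(\theta)-\dot F(\theta')\|\lesssim\omega_N(\|\theta-\theta'\|)$, $\|\nabla^2(u^\top F)(\theta)\|_\F^2\lesssim q\|u\|^2$, and
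\[
\|\nabla^2(u^\top F)(\theta)-\nabla^2(u^\top F)(\theta')\|_\F^2\lesssim q\|u\|^2\omega_N(\|\theta-\theta'\|).
\]
\item For each $c>0$ there are $\delta_0,\delta_1>0$ with the following property for large $N$. Suppose that $\sigma_{\min}(A)\ge c$, $\|F(\theta^\circ)\|\le\delta_1$ and $\|\dot F(\theta^\circ)-A\|\le\delta_1$. Then $F$ has exactly one root $\theta^\dagger$ in the ball $\|\theta-\theta^\circ\|\le\delta_0$. For every $\theta$ in this ball, $\|\theta-\theta^\dagger\|\le2\|F(\theta)\|/c$ and $\sigma_{\min}\{\dot F(\theta)\}\ge c/2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l:cre}
Under the CRE, the following hold for deterministic $x_i$ and $x_{ij}$.
\begin{enumerate}
\item For scalars, $E\exp(\sum_i\xi_ix_i)\le\exp(\sum_ix_i^2/4)$. For vectors, $E\|\sum_i\xi_ix_i\|^2\le\sum_i\|x_i\|^2$.
\item For any vector-valued $f$ on $\{0,1\}^N$, $E\|f(Z)-Ef(Z)\|^2\le2E\sum_{i:Z_i=1}\|f(Z)-f(Z-e_i)\|^2$.
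\item For vectors, $Q=\sum_{i,j}\xi_i\xi_jx_{ij}$ satisfies
\[
EQ=\frac{r_1r_0}{N-1}\Big(N\sum_ix_{ii}-\sum_{i,j}x_{ij}\Big),\qquad E\|Q-EQ\|^2\lesssim\sum_{i,j}\|x_{ij}\|^2 .
\]
\item If $E_N|x_i|=O(1)$ and $\max_i|x_i|=o(N)$, then $E_N^z(x_i)-E_N(x_i)=\op(1)$.
\end{enumerate}
\end{lemma}

We call two sequences of triples $(\theta,A,B)$ and $(\theta',A',B')$ \emph{close} if
\[
\|\theta'-\theta\|+\|A'-A\|+q^{-1/2}\|B'-B\|_\F\to0 .
\]

\begin{lemma}\label{l:stable}
Form $(s_{zi},g_{zi})$ and $(s'_{zi},g'_{zi})$ as in \eqref{eq:sg} from two close triples. Suppose that $\|A^{-1}\|\lesssim1$, $\|B\|_\F^2\lesssim q$ and $\|E_N\{\psi_{zi}(\theta)\psi_{zi}(\theta)^\top\}\|\lesssim1$. Then $E_N(\|s_{zi}\|^2+\|g_{zi}\|^2)\lesssim q$,
\[
E_N(\|s'_{zi}-s_{zi}\|^2+\|g'_{zi}-g_{zi}\|^2)=o(q),\qquad E_N[\{v^\top(s'_{zi}-s_{zi})\}^2]=o(1).
\]
These estimates are uniform over all choices of outcomes for which the assumed bounds hold. For triples that are close in probability, they hold with $\op$ in place of $o$.
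\end{lemma}

\subsection{Proofs of the lemmas}

\begin{proof}[Proof of Lemma \ref{l:design}]
(i) For each $t$, we have $\|E_N(W_iW_i^\top)\|\le t^2+U_N(t)$, $\kappa\le t^2/N+U_N(t)$ and $\omega_N(\delta)\le U_N(t)+Ct^2\delta$. Each $\dot\psi_{zi}$ has rank at most $k$ and norm at most $Cq$. Hence the sum of the singular values of $H$, or of $H_*$, is at most $Cq$. This sum is at least $cp$, so $p\lesssim q$.

(ii) For a unit vector $u$, apply the Cauchy--Schwarz inequality to $E_N(u^\top W_ix_i)$. For a matrix $M$ with $\|M\|_\F=1$, we have $|\mathrm{tr}(MW_iD_iW_i^\top)|\lesssim q^{1/2}\|D_i\|\|MW_i\|_\F$ and $E_N\|MW_i\|_\F^2\lesssim1$. The Cauchy--Schwarz inequality then gives the second bound.

(iii) Let $\Pi$ be the projection onto the ball of radius $t$ in $\R^k$, and put
\[
h(u,u')=E_N\{\Pi(W_i^\top u)^\top D_i\,\Pi(W_i^\top u')\}.
\]
For unit vectors, $h(u,u')$ differs from $u^\top E_N(W_iD_iW_i^\top)u'$ by at most $CU_N(t)^{1/2}$. Fix $t$ so that this is below $\eps/3$ for large $N$. By (i), $h$ is $C$-Lipschitz in each argument on the unit sphere. Thus $\sup|h|$ is within $\eps/3$ of its maximum over a deterministic net of $e^{O(p)}$ pairs. For each pair, Chernoff's bound gives $\pr(|h|>\eps/3)\le2\exp(-cN\eps^2/t^4)$. Since $p=o(N)$, a union bound completes the proof.
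\end{proof}

\begin{proof}[Proof of Lemma \ref{l:root}]
(i) We have $\dot\psi_{zi}(\theta)=W_i\dot\phi_{zi}(W_i^\top\theta)W_i^\top$ and $\|\dot\phi_{zi}(t)-\dot\phi_{zi}(t')\|\lesssim1\wedge\|t-t'\|$, which give the first bound. Also $\nabla^2(u^\top\psi_{zi})(\theta)=W_iD_i(\theta)W_i^\top$, where
\[
\|D_i(\theta)\|\lesssim\|W_i^\top u\|,\qquad \|D_i(\theta)-D_i(\theta')\|\lesssim\|W_i^\top u\|\{1\wedge\|W_i^\top(\theta-\theta')\|\}.
\]
Lemma \ref{l:design}(ii) gives the other two bounds.

(ii) By (i), we can choose $\delta_0$ and $\delta_1\le c\delta_0/2$ such that $\|\dot F(\theta)-A\|\le c/2$ on the ball. Then $\theta\mapsto\theta-A^{-1}F(\theta)$ maps the ball into itself and is a contraction with constant $1/2$. Its fixed point is the unique root, and $\|\theta-\theta^\dagger\|\le\|A^{-1}F(\theta)\|+\|\theta-\theta^\dagger\|/2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:cre}]
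(i) The $Z_i$ are negatively associated (Joag-Dev and Proschan 1983). Hence, if all $x_i$ have the same sign, $E\exp(\sum_i\xi_ix_i)\le\prod_iE\exp(\xi_ix_i)\le\exp(\sum_ix_i^2/8)$ by Hoeffding's lemma. In general, separate the positive and negative $x_i$ and use the Cauchy--Schwarz inequality. The second bound follows from $E\xi_i^2=r_1r_0$ and $E\xi_i\xi_j=-r_1r_0/(N-1)$ for $i\ne j$.

(ii) The Markov chain that swaps a random treated unit with a random control unit has spectral gap $N/(n_1n_0)$ (Diaconis and Shahshahani 1987). Equivalently,
\[
E\|f(Z)-Ef(Z)\|^2\le\frac1{2N}E\sum_{i:Z_i=1}\sum_{j:Z_j=0}\|f(Z-e_i+e_j)-f(Z)\|^2 .
\]
With $Z'=Z-e_i+e_j$, the summand is at most $2\|f(Z')-f(Z'-e_j)\|^2+2\|f(Z)-f(Z-e_i)\|^2$. The map $(Z,i,j)\mapsto(Z',j,i)$ is a bijection, so these two terms contribute equally. Now use $n_0\le N$.

(iii) The mean follows from the moments in the proof of (i). Replacing $Z$ by $Z-e_i$ decreases $Q$ by $\sum_j\xi_j(x_{ij}+x_{ji})-x_{ii}$. Apply (ii), extend the sum to all $i$, and apply (i).

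(iv) By (i), the variance is at most $CN^{-1}\max_i|x_i|\,E_N|x_i|=o(1)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{l:stable}]
For any matrix $M$ with $p$ columns, summing over its rows gives
\[
E_N\|M\psi_{zi}(\theta)\|^2\lesssim\|M\|_\F^2,\qquad
E_N\|M\{\psi_{zi}(\theta')-\psi_{zi}(\theta)\}\|^2\lesssim\|M\|_\F^2\,\omega_N(\|\theta'-\theta\|),
\]
where the second bound uses $\|\phi_{zi}(t)-\phi_{zi}(t')\|\lesssim1\wedge\|t-t'\|$. Therefore
\[
E_N\|M'\psi_{zi}(\theta')-M\psi_{zi}(\theta)\|^2\lesssim\|M'-M\|_\F^2+\|M'\|_\F^2\,\omega_N(\|\theta'-\theta\|).
\]
For $M=A^{-1}$ and for $M=BA^{-1}$, with $M'$ defined accordingly, we have $\|M\|_\F^2\lesssim q$ and $\|M'-M\|_\F^2=o(q)$, because $p\lesssim q$. For $M=v^\top A^{-1}$, these quantities are $O(1)$ and $o(1)$.

It remains to treat the first term of $g_{zi}$. With $a=A^{-\top}v$ and $a'=(A')^{-\top}v$, we have $\|\dot\psi_{zi}(\theta)^\top a\|^2\lesssim q\|W_i^\top a\|^2$ and
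\[
\|\dot\psi_{zi}(\theta')^\top a'-\dot\psi_{zi}(\theta)^\top a\|^2\lesssim q\|W_i^\top(a'-a)\|^2+q\|W_i^\top a\|^2\{1\wedge\|W_i^\top(\theta'-\theta)\|\}.
\]
The averages of these two bounds are $O(q)$ and $o(q)$.
\end{proof}

\section{Proofs of Theorems \ref{thm:clt} and \ref{thm:var} and Corollary \ref{cor:ci}}

Put $a=H^{-\top}v$, $d_i(\theta)=\psi_{1i}(\theta)-\psi_{0i}(\theta)$, $d_i=d_i(\theta_N)$, $J_i=\dot d_i(\theta_N)$, $s_i=s_{1i}-s_{0i}$ and $g_i=g_{1i}-g_{0i}$. Then $\hat\Psi_N(\theta)=\Psi_N(\theta)+E_N\{\xi_id_i(\theta)\}$. Condition \ref{c:bound} and Lemmas \ref{l:root}(i) and \ref{l:stable} give
\begin{equation}\label{eq:basic}
\|E_N(s_is_i^\top)\|\lesssim1,\qquad \|T\|_\F^2\lesssim q,\qquad E_N(\|s_{zi}\|^2+\|g_{zi}\|^2)\lesssim q .
\end{equation}
In particular, $|b_N|+|c_N|\lesssim\kappa$.

\begin{proof}[Proof of Theorem \ref{thm:clt}]
\emph{First, we locate the root.} For $w\in\{0,1\}^N$, let $F_w$ be the function in Lemma \ref{l:root}, so that $F_Z=\hat\Psi_N$. Put
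\[
\eps(w)=\max\{\|F_w(\theta_N)\|,\ \|\dot F_w(\theta_N)-H\|\}.
\]
For a unit vector $u$ and fixed $\eps>0$, Lemma \ref{l:cre}(i) and Condition \ref{c:bound} give $\pr\{u^\top F_Z(\theta_N)>\eps/2\}\le e^{-cN\eps^2}$. A $1/2$-net of the unit sphere has at most $5^p=e^{o(N)}$ points, so $\pr\{\|F_Z(\theta_N)\|>\eps\}$ is exponentially small in $N$. Lemma \ref{l:design}(iii), with $D_i=\xi_i\dot\phi_{zi}(W_{zi}^\top\theta_N)$, gives the same for $\dot F_Z(\theta_N)-H=E_N(\xi_iJ_i)$. We can thus choose $\eps_N\to0$ so slowly that
\begin{equation}\label{eq:good}
\pr\{\eps(Z)>\eps_N\}\le N^{-3},\qquad \eps_N\ge N^{-1}\max_i(\|d_i\|+\|J_i\|).
\end{equation}
When $\eps(w)\le2\eps_N$, Lemma \ref{l:root}(ii) gives a unique root $\theta(w)$ of $F_w$ within distance $\delta_0$ of $\theta_N$. Set $\hat\theta_N=\theta(Z)$, and put
\[
\Delta=\hat\theta_N-\theta_N,\qquad \Delta_0=-H^{-1}\hat\Psi_N(\theta_N)=-E_N(\xi_is_i).
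\]
Then $L_N=v^\top\Delta_0$ and $E\|\Delta_0\|^2\lesssim p/N\lesssim\kappa$, and $\|\Delta\|\lesssim\|\Delta_0\|$ on the event $\eps(Z)\le\eps_N$.

\emph{Second, we expand the root.} Let $G(x)=-H^{-1}\{\hat\Psi_N(\theta_N+x)-\hat\Psi_N(\theta_N)-Hx\}$. Then $G(0)=0$, $\Delta-\Delta_0=G(\Delta)$ and $\|\dot G(x)\|\lesssim\eps(Z)+\omega_N(\|x\|)$. Consequently,
\begin{equation}\label{eq:contract}
\|\Delta-\Delta_0\|=\op\{(p/N)^{1/2}\},\qquad \|\Delta-\Delta_0-G(\Delta_0)\|\le\op(1)\|\Delta-\Delta_0\| .
\end{equation}
By Lemma \ref{l:cre}(i) and \eqref{eq:basic}, each coordinate of $W_{zi}^\top\Delta_0$ is sub-Gaussian with variance proxy $C\kappa$. Hence $E_N\|W_{zi}^\top\Delta_0\|^l=\Op(\kappa^{l/2})$ for $l=4,6$. By Taylor's formula,
\begin{equation}\label{eq:taylor}
-HG(\Delta_0)=E_N(\xi_iJ_i)\Delta_0+\tfrac12\ddot{\hat\Psi}_N(\theta_N)[\Delta_0,\Delta_0]+\text{remainder}.
\end{equation}
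By Lemma \ref{l:design}(ii) and these moment bounds, the second term has norm $\Op(\kappa)$ and the remainder has norm $\Op(\kappa^{3/2})$. The first term is $-\sum_{i,j}\xi_i\xi_jx_{ij}$ with $x_{ij}=J_is_j/N^2$. Since $\|J_i\|_\F\lesssim q$, Lemma \ref{l:design} and \eqref{eq:basic} give
\[
\sum_{i,j}\|x_{ij}\|^2\lesssim\kappa^2,\qquad
\Big\|\sum_ix_{ii}\Big\|\lesssim\frac{(qE_N\|s_i\|^2)^{1/2}}N\lesssim\kappa,\qquad
\Big\|\sum_{i,j}x_{ij}\Big\|=\|E_N(J_i)E_N(s_i)\|\lesssim1 .
\]
By Lemma \ref{l:cre}(iii) and $1/N\lesssim\kappa$, the first term also has norm $\Op(\kappa)$. With \eqref{eq:contract}, we obtain
\begin{equation}\label{eq:second}
\|\Delta-\Delta_0\|=\Op(\kappa),\qquad \|\Delta-\Delta_0-G(\Delta_0)\|=\op(\kappa).
\end{equation}

\emph{Third, we identify the bias.} The Hessian matrix of $a^\top\hat\Psi_N$ at $\theta_N$ equals $T$ plus one term $E_N(\xi_iW_iD_iW_i^\top)$ for each arm, where the $D_i$ are deterministic and $\|D_i\|\lesssim\|W_i^\top a\|$. We claim that $\Delta_0^\top E_N(\xi_iW_iD_iW_i^\top)\Delta_0=\op(\kappa)$. For fixed $t$, the units with $\|W_i^\top a\|\le t$ contribute $\op(1)\|\Delta_0\|^2=\op(\kappa)$, by Lemma \ref{l:design}(iii). The other units contribute at most
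\[
CU_N(t/C)^{1/2}(E_N\|W_i^\top\Delta_0\|^4)^{1/2}=U_N(t/C)^{1/2}\,\Op(\kappa),
\]
where the $\Op(\kappa)$ factor does not depend on $t$. Letting $t\to\infty$ proves the claim. From \eqref{eq:taylor} and \eqref{eq:second},
\[
v^\top\Delta-L_N=-a^\top E_N(\xi_iJ_i)\Delta_0-\tfrac12\Delta_0^\top T\Delta_0+\op(\kappa)
=\frac1{N^2}\sum_{i,j}\xi_i\xi_j\,g_i^\top s_j+\op(\kappa).
\]
By Lemma \ref{l:cre}(iii) and \eqref{eq:basic}, the quadratic form on the right has variance $O(q/N^2)=o(1/N)$ and mean
\[
\frac{r_1r_0}{N-1}\{E_N(g_i^\top s_i)-E_N(g_i)^\top E_N(s_i)\}=b_N-c_N+O(q^{1/2}/N).
\]
Since $q^{1/2}/N=o(N^{-1/2})$, we conclude that
\begin{equation}\label{eq:expansion}
v^\top\Delta=L_N+b_N-c_N+\op(\rho_N).
\end{equation}

\emph{Fourth, we show that $v^\top\Delta-L_N$ concentrates at the scale $o(N^{-1/2})$.} Define
\[
R(w)=v^\top\{\theta(w)-\theta_N\}+a^\top F_w(\theta_N)
\]
if $\eps(w)\le2\eps_N$, and $R(w)=0$ otherwise. Then $|R|\lesssim1$. Fix an assignment $Z$ with $\eps(Z)\le\eps_N$, so that $R(Z)=v^\top\Delta-L_N$. All bounds in this step are uniform over such $Z$. The index $i$ ranges over the treated units, and $j$ over all units.

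We have $F_{Z-e_i}(\theta)=\hat\Psi_N(\theta)-d_i(\theta)/N$, so $\eps(Z-e_i)\le2\eps_N$ by \eqref{eq:good}. Put
\[
h_i=\theta(Z-e_i)-\hat\theta_N,\qquad \tilde d_i=d_i(\hat\theta_N+h_i).
\]
Because the $\phi_{zi}$ have bounded increments, $\sup_\theta\max_i\|d_i(\theta)\|^2\lesssim\max_i\|d_i\|^2+q=o(N)$, and $\sum_i(u^\top\tilde d_i)^2\lesssim N\|u\|^2$ for all $u$. Lemma \ref{l:root}(ii), applied to $F_{Z-e_i}$, gives $\|h_i\|\lesssim\|d_i(\hat\theta_N)\|/N$. Hence $N\max_i\|h_i\|^2\le1$ for large $N$.

Let $B$ be the matrix with entries $B_{ij}=\|W_{Z_jj}^\top h_i\|^2$. Expanding $F_{Z-e_i}(\hat\theta_N+h_i)=0$ gives
\begin{equation}\label{eq:flip}
\hat Hh_i=\tilde d_i/N-\varrho_i,\qquad |u^\top\varrho_i|\lesssim N^{-1}\sum_jB_{ij}\|W_{Z_jj}^\top u\|\quad\text{for all }u.
\end{equation}
Put $\Lambda=N\|\sum_ih_ih_i^\top\|$. The row sums of $B$ are at most $CN\|h_i\|^2\le C$, and its column sums are at most $k\kappa\Lambda$. The squared operator norm of a nonnegative matrix is at most the product of its largest row sum and its largest column sum. Thus $\|B\|^2\lesssim\kappa\Lambda$, and
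\begin{equation}\label{eq:rem}
\sum_i(u^\top\varrho_i)^2\lesssim N^{-2}\|B\|^2\sum_j\|W_{Z_jj}^\top u\|^2\lesssim\kappa\Lambda\|u\|^2/N .
\end{equation}
Since $\|\hat H-H\|=o(1)$, \eqref{eq:flip} and \eqref{eq:rem} give $\Lambda\lesssim1+\kappa\Lambda$. As $\kappa\to0$, it follows that $\Lambda\lesssim1$.

Let $\hat a=\hat H^{-\top}v$, so that $\|\hat a-a\|=o(1)$. By \eqref{eq:flip},
\[
R(Z-e_i)-R(Z)=v^\top h_i-\frac{a^\top d_i}N=\frac{(\hat a-a)^\top\tilde d_i}N+\frac{a^\top(\tilde d_i-d_i)}N-\hat a^\top\varrho_i .
\]
The sum over $i$ of the squares of the first term on the right is $o(1/N)$. For the third term it is $O(\kappa/N)$, by \eqref{eq:rem}. For the second term, $\|W_{zi}^\top h_i\|^2\le\kappa$ gives
\[
\{a^\top(\tilde d_i-d_i)\}^2\lesssim\sum_z\|W_{zi}^\top a\|^2\{(1\wedge\|W_{zi}^\top\Delta\|)+\kappa\},
\]
so the sum of its squares is at most $C\{\omega_N(C\eps_N)+\kappa\}/N=o(1/N)$.

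When $\eps(Z)>\eps_N$, we still have $\sum_i\{R(Z-e_i)-R(Z)\}^2\lesssim N$. Lemma \ref{l:cre}(ii) and \eqref{eq:good} therefore give $\Var\{R(Z)\}=o(1/N)$.

\emph{Finally, we combine the steps.} Let $\beta_N=ER(Z)$. By the fourth step, $v^\top\Delta=L_N+\beta_N+\op(N^{-1/2})$. Comparison with \eqref{eq:expansion} shows that the deterministic sequence $\beta_N-b_N+c_N$ is $o(\rho_N)$. If $\kappa=o(N^{-1/2})$, this gives $\beta_N=o(N^{-1/2})$. If $p$ is bounded, the same follows from the first part of \eqref{eq:contract}.

The variable $\sqrt NL_N$ has mean zero and variance $V_N=O(1)$. By H\'ajek's theorem (Li and Ding 2017, Theorem 1), the standardized mean of a simple random sample from $x_1,\ldots,x_N$ is asymptotically standard Normal if $\max_i\{x_i-E_N(x_j)\}^2/\{\min(n_1,n_0)\Var_N(x_j)\}\to0$. By Condition \ref{c:bound}, this applies to $x_i=v^\top s_i$ along any subsequence on which $V_N$ has a positive limit. Along a subsequence on which $V_N\to0$, we use Chebyshev's inequality. Hence $\sqrt NL_N\,\dot\sim\,\mathcal N(0,V_N)$.
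\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:var}]
First, we show that $(\hat\theta_N,\hat H,\hat T)$ is close to $(\theta_N,H,T)$ in probability. The first two components were treated above. Let $T^\circ=\nabla^2(a^\top\hat\Psi_N)(\theta_N)$. Lemma \ref{l:root}(i) gives $\|\hat T-T^\circ\|_\F^2=\op(q)$. Since $\|\nabla^2(a^\top\psi_{zi})\|_\F\lesssim q\|W_{zi}^\top a\|$, Lemma \ref{l:cre}(i) gives $E\|T^\circ-T\|_\F^2\lesssim q^2/N=o(q)$.

Second, we treat the arm averages at the true triple. We have $\max_i\|s_{zi}\|^2=o(N)$ and $\|g_{zi}\|^2/q\lesssim q+\|s_{zi}\|^2$. With \eqref{eq:basic}, this shows that Lemma \ref{l:cre}(iv) applies to each of
\[
v^\top s_{zi},\qquad (v^\top s_{zi})^2,\qquad \|s_{zi}\|^2/q,\qquad \|g_{zi}\|^2/q,\qquad g_{zi}^\top s_{zi}/q .
\]

Third, we insert the estimates. For nonnegative $x_i$ we have $E_N^z(x_i)\le E_N(x_i)/r_z$. By Lemma \ref{l:stable} and the Cauchy--Schwarz inequality, replacing $(s_{zi},g_{zi})$ by $(\hat s_{zi},\hat g_{zi})$ therefore changes the arm averages of these five quantities by $\op(1)$. Thus $\hat b_N=b_N+\op(\kappa)$, and $\hat V_N=\tilde V_N+\op(1)$ with
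\[
\tilde V_N=r_0\Var_N(v^\top s_{1i})+r_1\Var_N(v^\top s_{0i})=V_N+\Var_N(r_0v^\top s_{1i}+r_1v^\top s_{0i}).
\]
Likewise, $\hat c_N$ is within $\op(\kappa)$ of $N^{-1}r_1r_0\sum_z(E_N\|g_{zi}\|^2E_N\|s_{1-z,i}\|^2)^{1/2}$. This quantity is $O(\kappa)$ by \eqref{eq:basic}, and it is at least $|c_N|$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
By \eqref{eq:expansion} and Theorem \ref{thm:var},
\begin{equation}\label{eq:target}
v^\top\theta_N=v^\top\hat\theta_N-\hat b_N+c_N-L_N+\op(N^{-1/2})+\op(\kappa).
\end{equation}
Hence, outside an event of vanishing probability, non-coverage implies
\[
\sqrt N|L_N|>(\chi^2_{1,1-\alpha}\tilde V_N)^{1/2}+\eps\sqrt N\kappa/2-\op(1).
\]
Both claims now follow from $\sqrt NL_N\,\dot\sim\,\mathcal N(0,V_N)$ and $V_N\le\tilde V_N=O(1)$.
\end{proof}

\section{Proofs of Theorem \ref{thm:sharp} and Corollary \ref{cor:app}}

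\subsection{Two populations with the same observed data}

Let $Q_i^+$ and $Q_i^-$ be couplings of $P_{1i}$ and $P_{0i}$, which may depend on $N$. Draw $Z$ from the CRE. Independently over $i$, draw $Y_i\sim P_{Z_ii}$ and set $Y_i^+(Z_i)=Y_i^-(Z_i)=Y_i$. Then draw the missing outcomes $Y_i^+(1-Z_i)$ and $Y_i^-(1-Z_i)$ independently, from the conditional distributions under $Q_i^+$ and $Q_i^-$ given the observed coordinate.

Given $Z$, the pairs $(Y_i^+(1),Y_i^+(0))$ are independent with laws $Q_i^+$. The population marked $+$ is therefore independent of $Z$, and so is the population marked $-$. Both produce the same observed data, whose law is $\pr_*$. Let $L_*^\pm$ be the version of $L_N$ for population $\pm$ in which $s_{zi}$ is formed from $(\theta_*,H_*)$.

\begin{lemma}\label{l:couple}
Assume Condition \ref{c:ref}, and let $\delta$ be sufficiently small.
\begin{enumerate}
\item Every sequence of populations from $\PN$ satisfies Conditions \ref{c:bound}--\ref{c:smooth}. With probability tending to one, the root in Theorem \ref{thm:clt} is the root of $\hat\Psi_N$ closest to $\theta_*$.
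\item Both populations lie in $\PN$ with probability tending to one. For each, $(\theta_N,H,T)$ is close to $(\theta_*,H_*,T_*)$ in probability.
\item $E\{(L_*^\pm)^2\}\lesssim1/N$, and
\begin{gather*}
c_N^\pm=\frac{r_1r_0}NE_N\Big(\int K_i^*\,dQ_i^\pm\Big)+\op(\kappa),\qquad b_N^+-b_N^-=\op(\kappa),\\
v^\top\theta_N^+-v^\top\theta_N^-=c_N^+-c_N^--(L_*^+-L_*^-)+\op(\rho_N).
\end{gather*}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Lemma \ref{l:root}(ii), with $F=\Psi_N$, $\theta^\circ=\theta_*$ and $A=H_*$, gives a root with $\|\theta_N-\theta_*\|\lesssim\|\Psi_N(\theta_*)\|\le\delta$. It also gives a lower bound on $\sigma_{\min}(H)$ that does not depend on $\delta$. The remaining conditions follow from the bounds on $\phi_{zi}$ and Lemma \ref{l:design}(i). Choose $\delta$ so that $\|\theta_N-\theta_*\|<\delta_0/3$, with $\delta_0$ from Theorem \ref{thm:clt}. The second claim then follows from $\|\hat\theta_N-\theta_N\|=\op(1)$ and the uniqueness in that theorem.

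Statements that hold along every sequence from $\PN$ hold uniformly over $\PN$. They therefore apply to random populations that are independent of $Z$ and lie in $\PN$ with probability tending to one.

(ii) For either population, $\Psi_N$ is an average of independent terms and has mean $\Psi_*$. Thus $E\|\Psi_N(\theta_*)\|^2\lesssim\kappa$. By Hoeffding's lemma, Lemma \ref{l:design}(iii) applies in each arm to the centered matrices $\dot\phi_{zi}(Y_i(z),W_{zi}^\top\theta_*)$. Hence $\|\dot\Psi_N(\theta_*)-H_*\|=\op(1)$. With $a_*=H_*^{-\top}v$, independence also gives
\[
E\|\nabla^2(a_*^\top\Psi_N)(\theta_*)-T_*\|_\F^2\lesssim q^2/N=o(q).
\]
Lemma \ref{l:root} now yields both claims.

(iii) The first bound follows from Lemma \ref{l:cre}(i), conditionally on the population. By Lemma \ref{l:root}(i) and Jensen's inequality, $\|T_*\|_\F^2\lesssim q$. Since the $\phi_{zi}$ are bounded, Lemma \ref{l:stable} applies with first triple $(\theta_*,H_*,T_*)$ to any choice of outcomes. Let $\bar K_i=\max|K_i^*|$. Choosing the maximizing outcomes for each unit, and noting that $\|s_{zi}\|\lesssim q^{1/2}$ and $\|g_{zi}\|\lesssim q$ for this triple, we get
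\begin{equation}\label{eq:K}
E_N(\bar K_i)\lesssim q,\qquad \max_i\bar K_i\lesssim q^{3/2}=o(qN).
\end{equation}
By (ii) and Lemma \ref{l:stable}, $c_N^\pm=N^{-1}r_1r_0E_N\{K_i^*(Y_i^\pm(1),Y_i^\pm(0))\}+\op(\kappa)$. By \eqref{eq:K}, this average of independent terms has variance $o(q^2)$, which gives the formula for $c_N^\pm$. Lemmas \ref{l:stable} and \ref{l:cre}(i) also give $L_N^\pm=L_*^\pm+\op(N^{-1/2})$.

The statistics $\hat\theta_N$ and $\hat b_N$ are the same for the two populations. Theorem \ref{thm:var} therefore gives $b_N^+-b_N^-=\op(\kappa)$. Subtracting the two instances of \eqref{eq:target} gives the last claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
First, we prove (i) and (ii). Let $Q_i^+$ maximize and $Q_i^-$ minimize $\int K_i^*\,dQ$. Since $N^{-1/2}=o(\kappa)$, Lemma \ref{l:couple} gives
\[
v^\top\theta_N^+-v^\top\theta_N^-=\Gamma_N+\op(\kappa).
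\]
An estimator takes the same value for both populations; if it is randomized, we use the same auxiliary randomness for both. With probability tending to one, it is thus at distance at least $\Gamma_N/2-\eps\kappa$ from one of the two targets. The two probabilities of such an error sum to at least $1-o(1)$. Each is at most the supremum over $\PN$ plus $o(1)$, because each population is independent of $Z$. This proves (i).

Similarly, an interval as in (ii) covers each target with probability at least $1-\alpha-o(1)$. It covers both with probability at least $1-2\alpha-o(1)$, which proves (ii).

Second, we prove \eqref{eq:bracket}. By symmetry, it suffices to consider $\hat c^+$. The equations defining $u_{zi}$ and their normalization give $0\le u_{0i}\le2\bar K_i$ and $|u_{1i}|\le\bar K_i$. By \eqref{eq:K} and Lemma \ref{l:cre}(iv), for every sequence of populations,
\begin{equation}\label{eq:u}
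E_N^z\{u_{zi}(Y_i)\}=E_N\{u_{zi}(Y_i(z))\}+\op(q).
\end{equation}
We bound the maximum in \eqref{eq:dual} from below by its value at $(Y_i(1),Y_i(0))$. This gives
\[
\hat c^+\ge\frac{r_1r_0}NE_N\{\hat K_i(Y_i(1),Y_i(0))\}+\op(\kappa)=c_N+\op(\kappa),
\]
where the equality uses Lemma \ref{l:stable} and the first step in the proof of Theorem \ref{thm:var}. The coverage claim follows from Corollary \ref{cor:ci} and Lemma \ref{l:couple}(i).

Third, we compute the length. Under $\pr_*$, the triple $(\hat\theta_N,\hat H,\hat T)$ is close to $(\theta_*,H_*,T_*)$ in probability, by Lemma \ref{l:couple}(ii) and the proof of Theorem \ref{thm:var}. Apply Lemma \ref{l:stable} to the outcomes that maximize $|\hat K_i-K_i^*|$. This gives $E_N(\max|\hat K_i-K_i^*|)=\op(q)$. Since $\max(K_i^*-u_{1i}-u_{0i})=0$, the last average in \eqref{eq:dual} is $\op(q)$. By \eqref{eq:K}, \eqref{eq:u} and Chebyshev's inequality, $E_N^z\{u_{zi}(Y_i)\}=E_N(\int u_{zi}\,dP_{zi})+\op(q)$. Hence
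\[
\hat c^+=\frac{r_1r_0}NE_N\Big(\max_Q\int K_i^*\,dQ\Big)+\op(\kappa).
\]
The same holds for $\hat c^-$ with the minimum in place of the maximum. Finally, $\hat w=\eps\kappa+\Op(N^{-1/2})$, and (iii) follows.
\end{proof}

\subsection{Proof of Corollary \ref{cor:app}}

\begin{proof}
First, we compute $\Gamma_N$. In both models $\kappa\asymp p/N$, and $\dot\psi_{zi}$ does not depend on the outcome. Thus $K_i^*(y_1,y_0)$ is an affine function of $(y_1,y_0)$ plus $k_iy_1y_0$, where $k_i$ is the coefficient of $y_1y_0$ in $-s_{1i}^\top T_*s_{0i}$. Over all couplings, the probability of $(1,1)$ ranges from $\max(0,\pi_1+\pi_0-1)$ to $\min(\pi_1,\pi_0)$. This interval has length $\underline\pi$, so $\Gamma_N=N^{-1}r_1r_0\underline\pi E_N|k_i|$.

For \eqref{eq:glm}, we have $\theta_*=(\gamma_1^*,\gamma_0^*,0)^\top$,
\[
H_*=\mathrm{diag}\{r_1\dot\mu(\gamma_1^*),\,r_0\dot\mu(\gamma_0^*),\,mI_d\},\qquad
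T_*=\mathrm{diag}\{\lambda_1,\,-\lambda_0,\,(\lambda_1-\lambda_0)I_d\},
\]
and $k_i=-(\lambda_1-\lambda_0)\|X_i\|^2/m^2$. For \eqref{eq:ite}, we have $\theta_*=(2\tanh^{-1}\tau,0)^\top$, $H_*=(1-\tau^2)I_p/2$, $T_*=-\tau I_p$, and $k_i=-4\tau\|W_i\|^2/\{r_1r_0(1-\tau^2)^2\}$. Condition \ref{c:ref} thus holds in both models. The formulas follow from $E_N\|X_i\|^2=d$, and $\Gamma_N\asymp p/N$ under the stated assumptions.

Second, we prove (i). The upper bound follows from Theorem \ref{thm:clt} and Lemma \ref{l:couple}(i). For the lower bound, we argue as for Theorem \ref{thm:sharp}(i). It suffices to find $c>0$ and couplings such that, for large $N$,
\begin{equation}\label{eq:sep}
\pr(|v^\top\theta_N^+-v^\top\theta_N^-|\ge c\rho_N)\ge3/4 .
\end{equation}
Let $M$ be a large constant. For those $N$ with $p\ge M\sqrt N$, use the extremal couplings. By Chebyshev's inequality, $|L_*^+-L_*^-|\le\Gamma_N/4$ with probability at least $0.9$. Lemma \ref{l:couple}(iii) then gives \eqref{eq:sep}.

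For the other $N$, let both $Q_i^+$ and $Q_i^-$ be the product coupling. Then the difference in \eqref{eq:sep} is $-(L_*^+-L_*^-)+\op(N^{-1/2})$. In both models,
\[
L_*^+-L_*^-=E_N\Big[\xi_i\sum_{z=0}^1l_z\{Y_i^+(z)-Y_i^-(z)\}\Big],
\]
for numbers $l_z$ bounded away from zero and infinity. Given $Z$, this is an average of independent, centered and bounded variables whose variances are bounded away from zero. The central limit theorem gives \eqref{eq:sep} for small $c$.

Third, we prove (ii). Sufficiency is part of Theorem \ref{thm:clt}. Suppose that $p\ge c\sqrt N$ along a subsequence. By Lemma \ref{l:couple}(iii) with the extremal couplings, the two values of $b_N-c_N$ differ by $\Gamma_N+\op(\kappa)$. Hence, for large $N$, some population in $\PN$ has $|b_N-c_N|\ge\Gamma_N/3$. Along these populations, $\sqrt N|\beta_N|$ is bounded away from zero while $V_N$ is bounded. By Theorem \ref{thm:clt}, the approximation without the shift fails.
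\end{proof}

\section{Additional technical details}\label{sec:add}

\subsection{Details for Remark \ref{rmk:local}}

Let $t_{zi}=W_{zi}^\top\theta_N$. Let $\chi$ be a smooth function that is supported in the open unit ball of $\R^k$ and equals one on the ball of radius $1/2$. Replace $\phi_{zi}(t)$ by
\[
\phi_{zi}(t_{zi})+\chi(t-t_{zi})\{\phi_{zi}(t)-\phi_{zi}(t_{zi})\}.
\]
The modified problem satisfies Conditions \ref{c:bound}--\ref{c:smooth}, and has the same $\theta_N$, $L_N$, $V_N$, $b_N$ and $c_N$. Its root satisfies $\max_{z,i}\|W_{zi}^\top\Delta\|\le q^{1/2}\|\Delta\|=\Op\{(p\kappa)^{1/2}\}$. By the sub-Gaussian bound on $W_{zi}^\top\Delta_0$ and \eqref{eq:second}, it also satisfies
\[
\max_{z,i}\|W_{zi}^\top\Delta\|=\Op\{(\kappa\log N)^{1/2}+N^{1/2}\kappa^{3/2}\}.
\]
Under either assumption of the remark, this maximum is $\op(1)$. With probability tending to one, the original and modified estimating functions then agree near $\hat\theta_N$. Thus $\hat\theta_N$ is an isolated root of the original equation, and $\hat V_N$, $\hat b_N$ and $\hat c_N$ are unchanged. For convex losses, an isolated root is the only root.

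\subsection{Condition \ref{c:design} for sub-Gaussian regressors}

Let the $W_i\in\R^p$ be independent, with $W_i^\top u$ uniformly sub-Gaussian over $\|u\|\le1$, and let $p=o(N)$. Bernstein's inequality and a union bound over a net give $\|E_N(W_iW_i^\top)\|\le C$, except with probability exponentially small in $N$. On this event,
\[
f_t(u)=[E_N\{(|W_i^\top u|-t/2)_+^2\}]^{1/2}
\]
is $C^{1/2}$-Lipschitz in $u$. For fixed $u$, $t$ and $\eps>0$, Bernstein's inequality gives $f_t(u)^2\le Ce^{-ct^2}+\eps$, again except with exponentially small probability. An $\eps$-net of the unit ball has $e^{O(p)}=e^{o(N)}$ points, and $x^21(|x|>t)\le4(|x|-t/2)_+^2$. By the Borel--Cantelli lemma, almost surely $\limsup_NU_N(t)\le Ce^{-ct^2}$ for every positive integer $t$.

\end{document}
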